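# Two Stages Suffice: Universality of Two-Stage Power Sampling among Soft Monotone Decoders under Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage power sampling raises response probabilities to a power $\alpha$, pools them by answer, and raises the pooled masses to a power $\gamma$. We ask whether other ways of combining confidence with agreement can reach responses that this family misses. We consider every decoder that reweights a response by a monotone function of its log-likelihood and of the log-probability of its answer, with bounded slope in the first argument and slope at most a constant less than one in the second. We assume that the model has full support on responses of length $H$, that one edit or splice changes log-likelihood by at most $B$, that each step has at most $e^B$ choices, and that the answer map is compatible with splicing. Under these assumptions, one tuning-free mixture of two-stage targets is within Kullback–Leibler divergence $O(B+\log H)$ of all such decoders. It gives probability at least $e^{-O(B+\log H)}$ to any set that one of them hits with constant probability, a polynomial loss for models with summable memory. Both terms are necessary, and neither stage can be dropped. The proof is a finite-horizon, two-level equivalence of ensembles based on the Borsuk–Ulam theorem. We also show that two-stage power is the only full-support decoder that factorizes over independent questions and satisfies two order conditions.

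## 1 Introduction

Power sampling improves language-model reasoning by drawing responses in proportion to $p(y)^\alpha$ (Karan & Du, 2025; Azizi et al., 2026). Self-consistency instead rewards agreement between responses (Wang et al., 2023). ReSight-SMC (Zhang et al., 2026) combines the two signals in the target

$$
\pi^{\rm pow}_{\alpha,\gamma}(y)\ \propto\ p(y)^\alpha\Big(\sum_{z:\operatorname{Ans}(z)=\operatorname{Ans}(y)}p(z)^\alpha\Big)^{\gamma-1}. \tag{1}
$$

Its authors support the second stage with experiments and a six-response example.

However, powers are only one choice. A decoder could use any increasing confidence weight and any increasing transformation of the vote totals. It could also be a fixed point of self-training with a nonlinear reward. These alternatives form an infinite-dimensional class, and on long responses they can differ from the base model by exponential factors. Comparing a few of them does not reveal whether (1) misses something.

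We show that, when the influence of distant context fades, (1) covers every monotone decoder of this kind whose slopes are suitably bounded. Draw $\alpha-1$ and $\gamma-1$ independently from the standard exponential law, and then sample from (1). For summable memory, this single distribution covers all those decoders up to a polynomial factor. Each of them is also a mixture of laws whose next-step conditionals are, on average, within divergence $O(\log H/H)$ of a two-stage target.

The reason is geometric. Keep the responses with log-likelihood at least $s$, and then the answers with retained mass at least $e^u$. We prove that the logarithm of the surviving mass is approximately concave in $(s,u)$. Its supporting planes have two slopes, and these correspond to the two exponents.

The paper makes four contributions.

- We prove the universality bound for soft monotone decoders on local models, with any fixed number of confidence scores and no stationarity (Theorem 1).
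- We extend it to monotone votes with hard thresholds, at a cost set by their sensitivity to a threshold shift (Theorem 2).
- We characterize (1) among full-support decoders by factorization and two order conditions, without continuity or locality (Theorem 3).
- We show that both stages, both terms of the loss, and the bound on the agreement slope are needed (Proposition 2).

## 2 Related work

**Sequence and answer sharpening.** Arzhantsev et al. (2026) sharpen the answer marginal. Zhang et al. (2026) introduce (1), and Wang et al. (2026) also separate a reasoning exponent from an answer exponent. Yang et al. (2026) deform the sequence target, and Zenn & Geiping (2026) compare weighted votes. Tomihari & Sato (2026) identify sequence power as the optimizer of a particular self-reward objective. Our result concerns a whole class of nonlinear rules at once.

**Equivalence of ensembles.** Conditioning on an additive statistic is classically close to exponential tilting (Csiszár, 1984; Csiszár et al., 1987; Diaconis & Freedman, 1988). We follow the established route through concavity of entropy (Lanford, 1973; Touchette, 2015). Brandão & Cramer (2015) give finite-size results under decay of correlations. Answer support is not additive, since it sums over other responses. The closest treatment of such nested sums is the weighted thermodynamic formalism (Barral & Feng, 2012), which is stationary and asymptotic. We know of no earlier two-level bound that is finite-horizon, nonstationary and logarithmic.

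**Proof tools.** Our splitting lemma adapts the Borsuk–Ulam proof of necklace bisection (Hobby & Rice, 1965; Alon & West, 1986). The step from midpoints to convex combinations follows Ng & Nikodem (1993). Mixing over parameters at logarithmic cost, and comparing decoders through ranks, are ideas from universal coding and decoding (Clarke & Barron, 1990; Merhav, 2013).

**Axiomatic characterizations.** Multiplicativity characterizes $\ell_p$ norms (Aubrun & Nechita, 2011), and decomposability characterizes logit choice (Sandomirskiy & Tamuz, 2023). Theorem 3 uses their idea of testing a rule on large products. It obtains both nested powers together.

## 3 Method

### 3.1 Overview

We fix the prompt and any image, and compare population-level targets. Vector inequalities are coordinatewise. Adding a scalar to a vector adds it to every coordinate, and $|\cdot|$ is the $\ell_1$ norm. For a law $\pi$ on responses, $\pi(a)$ is the probability of answer $a$.

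### 3.2 Responses, answers and locality

Responses lie in a finite product $\mathcal Y=\mathcal V_1\times\dots\times\mathcal V_H$, with $H\ge2$. A step may be a token, a sentence or a subproblem. The base law $p$ has full support. Each response has an answer $\operatorname{Ans}(y)$ and scores $R(y)\in\mathbb R^d$, with $d\ge1$. The main case is $R=\log p$.

**Assumption (locality).** There is $B\ge\max\{1,\max_t\log|\mathcal V_t|\}$ such that, for each $F\in\{\log p,R_1,\dots,R_d\}$:

- **(L1)** Changing one step changes $F$ by at most $B$.
- **(L2)** For all $y,z,t$, we have $|F(y)+F(z)-F(y_{\le t}z_{>t})-F(z_{\le t}y_{>t})|\le B$.
- **(L3)** Given $t$, $\operatorname{Ans}(y)$ and $\operatorname{Ans}(z)$, the answer of $y_{\le t}z_{>t}$ has at most $H^2e^{2B}$ possible values.

Fading memory implies (L1) and (L2) for $\log p$. Suppose that next-step probabilities are at least $e^{-b}$, with $b\ge1$. Suppose also that their logarithms differ by at most $v_j$ between prefixes sharing their last $j$ steps. Summing over steps shows that $B=b+2\sum_{j<H}v_j$ works. For fixed $b$, summable memory gives $B=O(1)$, and any decay $v_j\to0$ gives $B=o(H)$.

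Condition (L3) holds for any answer map with at most $H^2e^{2B}$ values, and for lists of per-step answers. It also holds when the answer concatenates strings of at most $e^B-1$ symbols extracted from individual steps. A spliced answer is then a prefix of one answer followed by a suffix of the other.

Throughout,

$$
\ell=B+\log H,\qquad k=d+1,\qquad \Delta=40k^2\ell .
$$

### 3.3 Two-stage targets and their mixture

For $\lambda\in[0,\infty)^d$ and $\gamma\ge1$, define

$$
\mu_\lambda(a)=\sum_{y:\operatorname{Ans}(y)=a}p(y)e^{\lambda\cdot R(y)},\qquad
\pi_{\lambda,\gamma}(y)=\frac{p(y)e^{\lambda\cdot R(y)}\mu_\lambda(\operatorname{Ans}(y))^{\gamma-1}}{Z_{\lambda,\gamma}},
$$

where $Z_{\lambda,\gamma}=\sum_a\mu_\lambda(a)^\gamma$. For $R=\log p$ this is (1) with $\alpha=1+\lambda$. Our mixture is

$$
\bar\pi=\int_{[0,\infty)^d\times[1,\infty)}\pi_{\lambda,\gamma}\,e^{-|\lambda|-(\gamma-1)}\,d\lambda\,d\gamma .
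$$

The mixing law does not depend on the model, the horizon or the competing decoder.

### 3.4 Competing decoders

**Soft decoders.** Let $L\ge0$ and $\Gamma\ge1$. A law $\pi$ is *$(L,\Gamma)$-soft* if

$$
\pi(y)=p(y)\exp f\big(R(y),\log\pi(\operatorname{Ans}(y))\big) \tag{2}
$$

for a coordinatewise nondecreasing $f:\mathbb R^d\times\mathbb R\to\mathbb R$ satisfying

$$
f(s+t,v+t')\le f(s,v)+Lt+(1-1/\Gamma)t'\qquad(t,t'\ge0). \tag{3}
$$

The function $f$ may depend on the question. Equation (2) is the fixed-point equation of self-training with a reward for score and agreement and a KL penalty toward $p$. In that reading, $f$ is the reward divided by the penalty coefficient, plus a constant.

**Monotone votes.** For nonnegative nondecreasing $\phi$ and $\psi$, a *monotone vote* is a law of the form

$$
\pi(y)\propto p(y)\,\phi(R(y))\,\psi\big(S(\operatorname{Ans}(y))\big),\qquad
S(a)=\sum_{y:\operatorname{Ans}(y)=a}p(y)\phi(R(y)).
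$$

It is $(L,\Gamma)$-soft if $\phi,\psi>0$, $\phi(s+t)\le e^{Lt}\phi(s)$ and $\psi(e^tx)\le e^{(\Gamma-1)t}\psi(x)$ for $t\ge0$. Indeed, $\log\pi(a)=\log S+\log\psi(S)+\text{const}$, so $\log\psi(S)$ has slope in $[0,1-1/\Gamma]$ as a function of $\log\pi(a)$.

**Filters.** For $\tau=(s,u)\in\mathbb R^d\times\mathbb R$, put

$$
M_s(a)=p\{y:\operatorname{Ans}(y)=a,\ R(y)\ge s\},
$$
$$
\mathcal K(\tau)=\{y:R(y)\ge s,\ M_s(\operatorname{Ans}(y))\ge e^u\},\qquad P(\tau)=p(\mathcal K(\tau)).
$$

The *filter* $p(\cdot\mid\mathcal K(\tau))$ is the monotone vote whose two functions are threshold indicators. Lowering a threshold enlarges $\mathcal K(\tau)$.

## 4 Results

Sections 4.1 and 4.2 assume locality. Proofs are in the appendices.

### 4.1 Soft decoders

The central estimate says that $\bar\pi$ boosts a response almost as much as its joint rank in score and support permits.

**Proposition 1 (rank bound).** For every $\tau$ and every $y\in\mathcal K(\tau)$,

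$$
\bar\pi(y)\ \ge\ e^{-\Delta}\,\frac{p(y)}{P(\tau-\Delta)} .
$$

**Theorem 1 (universality).** Let $\pi$ be $(L,\Gamma)$-soft, and put $\Lambda=2\Gamma(1+L)\Delta$. Then

$$
\mathrm{KL}(\pi\,\|\,\bar\pi)\le\Lambda,\qquad
\bar\pi(G)\ge e^{-\Lambda}\pi(G)^\Gamma\quad\text{for every }G\subseteq\mathcal Y .
$$

**Corollary 1 (latent exponents).** Under the hypotheses of Theorem 1, there is a random parameter $\vartheta=(\lambda,\gamma)$ and a decomposition $\pi=\mathbb E\,\pi^{\vartheta}$ with

$$
\mathbb E\,\mathrm{KL}(\pi^{\vartheta}\,\|\,\pi_\vartheta)\le\Lambda .
$$

The average next-step divergence is therefore at most $\Lambda/H$. Suppose further that the steps are independent questions, the scores are additive, and $\operatorname{Ans}$ lists the individual answers. Then the one-question marginals satisfy

$$
\frac1H\sum_{t=1}^H\mathrm{TV}\big(\pi_t,\ \mathbb E\,(\pi_\vartheta)_t\big)\le\sqrt{\frac{\Lambda}{2H}},
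$$

and $(\pi_\vartheta)_t$ is the two-stage target of question $t$.

**Corollary 2 (long-range modes).** Let the response space be a disjoint union of $K$ product spaces. Suppose that locality holds, with common $H$ and $B$, after conditioning on each of them. Then Theorem 1 holds with $\Lambda+\Gamma\log K$ in place of $\Lambda$, and with $\bar\pi$ replaced by the equal-weight average of the $K$ conditional mixtures.

### 4.2 Hard thresholds

For a monotone vote, let $\mathcal Z(t)$ be its normalizing constant after replacing $\phi(s)$ by $\phi(s+t)$ and $\psi(x)$ by $\psi(e^tx)$.

**Theorem 2 (votes without slope bounds).**

(a) For every monotone vote $\pi$, every $\varepsilon\in(0,1)$ and every $G\subseteq\mathcal Y$,

$$
\bar\pi(G)\ge e^{-\Delta}\,\frac{\mathcal Z(0)}{\mathcal Z(2\Delta+\log(1/\varepsilon))}\,\big(\pi(G)-\varepsilon\big).
$$

(b) Let $\pi$ be the filter at $\tau$, and suppose that $\mathcal K(\tau+h)\neq\varnothing$ for some $h\ge\Delta$. Then, for every $y$,

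$$
\bar\pi(y)\ge e^{-2\Delta(1+2HB/h)}\,\pi(y).
$$

For fixed $B$ and $d$, a margin $h$ proportional to $H$ thus gives a polynomial loss.

### 4.3 Exact characterization

Here a *question* $Q$ is any finite set with a full-support law $p$ and an answer map. The product $Q\otimes Q'$ has the product law and the pair of answers. A decoder assigns a full-support law $\pi^Q$ to every question. Consider three conditions.

- **(A1) Factorization.** $\pi^{Q\otimes Q'}=\pi^Q\otimes\pi^{Q'}$.
- **(A2) Monotone boost.** On every question, if $p(y)\ge p(z)$ and $\pi(\operatorname{Ans}(y))\ge\pi(\operatorname{Ans}(z))$, then $\pi(y)/p(y)\ge\pi(z)/p(z)$.
- **(A3) Orientation.** On some two-response question with distinct answers, $p(y)>p(z)$ and $\pi(y)>\pi(z)$.

**Theorem 3 (rigidity).** A decoder satisfies (A1)–(A3) if and only if it equals $\pi^{\rm pow}_{\alpha,\gamma}$ on all questions, for one pair $\alpha,\gamma\ge1$.

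Positive monotone votes with $R=\log p$ satisfy (A2) and (A3), even when $\phi$ and $\psi$ vary with the question. Among them, factorization alone forces (1).

### 4.4 Necessity of each component

**Proposition 2 (sharpness).** Take $R=\log p$.

(a) *Both stages are needed.* There are product models with $B=\log6$ with the following property. For every $\vartheta_0\in[1,\infty)^2$ and every nonempty closed $\Theta\subset[1,\infty)^2$ omitting it, there are answer sets $G_H$ and $c>0$ with

$$
\pi^{\rm pow}_{\vartheta_0}(G_H)\to1,\qquad \sup_{\vartheta\in\Theta}\pi^{\rm pow}_\vartheta(G_H)\le e^{-cH}.
$$

(b) *The term $B$ is needed.* For arbitrarily large $B$, a $(3,1)$-soft decoder can give probability at least $1/2$ to a set to which every target (1) gives at most $e^{-B/8}$.

(c) *The term $\log H$ is needed.* With $B=1$, a $(1,1)$-soft decoder can give probability at least $1/6$ to a set to which every target (1) gives $O(H^{-1/2})$.

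(d) *The slope and margin conditions are needed.* With $B=O(1)$, the loss can be exponential in $H$ for a solution of (2) with agreement slope one, and for a filter without a margin.

Taking $\Theta=\{\alpha=1\}\cup\{\gamma=1\}$ in (a) shows that sequence power and marginal sharpening both miss the target $(2,2)$ by an exponential factor, however they are tuned.

## 5 Discussion

### 5.1 From coverage to pass@N

Let $G$ be the set of correct responses. If a soft decoder has pass@1 equal to $q$, then $\lceil e^\Lambda q^{-\Gamma}\log(1/\varepsilon)\rceil$ independent draws from $\bar\pi$ contain a correct response with probability at least $1-\varepsilon$. For fixed $B,d,L,\Gamma$ and $q$, redesigning the weighting functions can therefore save only a polynomial number of draws.

### 5.2 Long-range modes and islands

The strata in Corollary 2 may be opening plans or response lengths, and they may influence every later step. One island per stratum restores universality. These islands receive equal weight, whereas ReSight-SMC weights its islands by estimated normalizing constants.

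### 5.3 Limitations

The results concern targets and do not bound the number of particles needed to sample them. They compare coverage and divergence, so another decoder may still have better pass@1. The constants are too large to give numerical guarantees at current horizons. The parameter $B$ is a worst case, and for a transformer it may be proportional to $H$. Proposition 2(b) shows that no subexponential guarantee is then possible in general. Rules that combine several different vote totals are not covered.

## 6 Conclusion

For local models, the two exponents of sequence-to-answer power sampling account for all soft monotone decoders up to divergence $O(B+\log H)$. Neither exponent can be fixed at one. Among full-support decoders satisfying the two order conditions, exact factorization selects the same family.

## References

- N. Alon and D. B. West. The Borsuk–Ulam theorem and bisection of necklaces. *Proc. AMS* 98, 1986.
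- A. Arzhantsev, O. Sakhi and N. Chopin. Self-consistency via marginal sharpening. arXiv:2605.28142, 2026.
- G. Aubrun and I. Nechita. The multiplicative property characterizes $\ell_p$ and $L_p$ norms. *Confluentes Math.* 3, 2011.
- S. Azizi et al. Power-SMC: Low-latency sequence-level power sampling for training-free LLM reasoning. arXiv:2602.10273, 2026.
- J. Barral and D.-J. Feng. Weighted thermodynamic formalism on subshifts and applications. *Asian J. Math.* 16, 2012.
- F. Brandão and M. Cramer. Equivalence of statistical mechanical ensembles for non-critical quantum systems. arXiv:1502.03263, 2015.
- B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory* 36, 1990.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.
- I. Csiszár, T. Cover and B.-S. Choi. Conditional limit theorems under Markov conditioning. *IEEE Trans. Inf. Theory* 33, 1987.
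- P. Diaconis and D. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* 1, 1988.
- C. Hobby and J. Rice. A moment problem in $L_1$ approximation. *Proc. AMS* 16, 1965.
- A. Karan and Y. Du. Reasoning with sampling: Your base model is smarter than you think. arXiv:2510.14901, 2025.
- O. Lanford. Entropy and equilibrium states in classical statistical mechanics. *Lecture Notes in Physics* 20, 1973.
- N. Merhav. Universal decoding for arbitrary channels relative to a given class of decoding metrics. *IEEE Trans. Inf. Theory* 59, 2013.
- C. T. Ng and K. Nikodem. On approximately convex functions. *Proc. AMS* 118, 1993.
- F. Sandomirskiy and O. Tamuz. Decomposable stochastic choice. arXiv:2312.04827, 2023.
- A. Tomihari and I. Sato. Power distribution bridges sampling, self-reward RL, and self-distillation. arXiv:2605.04542, 2026.
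- H. Touchette. Equivalence and nonequivalence of ensembles. *J. Stat. Phys.* 159, 2015.
- W. Wang et al. Decoupled marginal sharpening for training-free inference-time scaling. arXiv:2610.20483, 2026.
- X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.
- H. Yang, J. Sun and X. Ma. More correct mass, worse answers. arXiv:2608.14420, 2026.
- J. Zenn and J. Geiping. When are likely answers right? arXiv:2606.27359, 2026.
- Y. Zhang et al. ReSight-SMC: Two-stage power sampling via island SMC with visual scouts. arXiv:2609.34905, 2026.

## Appendix A. Splicing and approximate concavity

A *cut* of $I\subseteq\{1,\dots,H\}$ is an index $t<H$ such that exactly one of $t,t+1$ lies in $I$. Let $\mathcal I$ be the family of sets with at most $k$ cuts. It is closed under complements, and $2\le|\mathcal I|\le2H^k$.

Given responses $Y,Y'$, let $X_I$ follow $Y$ on $I$ and $Y'$ elsewhere. The map $(Y,Y')\mapsto(X_I,X_{I^c})$ is a bijection of $\mathcal Y^2$. For $I\in\mathcal I$, applying (L2) once per cut gives

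$$
|F(X_I)+F(X_{I^c})-F(Y)-F(Y')|\le kB. \tag{4}
$$

Applying (L3) once per cut shows that, given the answers of $Y$ and $Y'$, the answer of $X_I$ has at most $e^{2k\ell}$ possible values.

**Lemma 1 (balanced splices).** Let $h_1,\dots,h_k:\mathcal I\to\mathbb R$ satisfy $h_j(I^c)=-h_j(I)$. There is a nonempty $\mathcal J\subseteq\mathcal I$, any two members of which differ in at most $k$ elements, on which every $h_j$ takes both a nonnegative and a nonpositive value.

*Proof.* For a unit vector $x\in\mathbb R^{k+1}$, divide $[0,H]$ into consecutive intervals of lengths $Hx_0^2,\dots,Hx_k^2$. Let $\Omega(x)$ be the union of those with $x_i>0$. For $\omega$ uniform on $(0,1)$, put

$$
I(x,\omega)=\{t:t-\omega\in\Omega(x)\}.
$$

Almost surely, this set lies in $\mathcal I$ and $I(-x,\omega)=I(x,\omega)^c$.

The probability that $I(x,\omega)\ne I(x',\omega)$ is at most the length of $\Omega(x)\triangle\Omega(x')$, which tends to zero as $x'\to x$. Hence $x\mapsto(\mathbb E\,h_j(I(x,\omega)))_{j\le k}$ is a continuous odd map $S^k\to\mathbb R^k$. By the Borsuk–Ulam theorem, every such map has a zero.

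At a zero $x$, let $\mathcal J$ be the support of $I(x,\omega)$. Each $h_j$ has mean zero, which gives the required signs. Membership of $t$ depends on $\omega$ only if $(t-1,t)$ contains one of the $k$ division points. ∎

Let $\Sigma=\log P$, and let

$$
\mathcal E=\{(\tau,t)\in\mathbb R^{k}\times\mathbb R:t\le\Sigma(\tau)\}.
$$

This set is preserved by lowering coordinates. It is closed, because $\{\tau:y\in\mathcal K(\tau)\}$ is closed for each $y$. Put $\eta=10k\ell$.

**Lemma 2 (midpoints).** If $\xi,\xi'\in\mathcal E$, then $\frac12(\xi+\xi')-\eta\in\mathcal E$.

*Proof.* Let $\mathcal K(\tau)$ and $\mathcal K(\tau')$ be nonempty, and write $(\bar s,\bar u)=\frac12(\tau+\tau')$. Put

$$
\sigma=\bar s-2kB,\qquad v=\bar u-6k\ell,\qquad T=e^{2k\ell}\ge4|\mathcal I|^2,\qquad \mathcal K^*=\mathcal K(\sigma,\bar u-\eta).
$$

Partition $\mathcal K(\tau)\times\mathcal K(\tau')$ according to the pair of answers, and fix one block. Its $p\otimes p$ mass is at least $e^{2\bar u}$. Draw $(Y,Y')$ from the conditional law $\nu$ of $p\otimes p$ on this block. Let $\nu_I$ be the law of $X_I$, and define

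$$
g_I=\log\frac{p(X_I)}{\nu_I(X_I)} .
$$

**(a) Exceptional events.** Each of the following events has probability at most $1/T$.

1. For $I\in\mathcal I$: $\ \nu(Y,Y')<\nu_I(X_I)\nu_{I^c}(X_{I^c})/T$.

   Sum this inequality over outcomes, using the splicing bijection.

2. For $I,I'\in\mathcal I$ with $|I\triangle I'|\le k$: $\ \nu_{I'}(X_{I'})<e^{-kB}\nu_I(X_I)/T$.

   Each value $x$ of $X_I$ is compatible with at most $e^{kB}$ values $x'$ of $X_{I'}$. Each offending pair has probability at most $\nu_{I'}(x')<e^{-kB}\nu_I(x)/T$.

3. For $I\in\mathcal I$: $\ R(X_I)\ge\sigma$, $\ g_I\ge v$ and $M_\sigma(\operatorname{Ans}(X_I))<e^v/T^2$.

   On this event $\nu_I(X_I)\le e^{-v}p(X_I)$. Each of the at most $T$ possible answers therefore contributes at most $1/T^2$.

There are at most $2|\mathcal I|^2$ events, so with probability at least $1/2$ none occurs. Fix such an outcome. By (4) and (L1),

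$$
g_I+g_{I^c}\ge2\bar u-3k\ell,\qquad g_I\ge g_{I'}-4k\ell\quad\text{if }|I\triangle I'|\le k. \tag{5}
$$

**(b) Balancing score and support.** Apply Lemma 1 with $h_j(I)=R_j(X_I)-R_j(X_{I^c})$ for $j\le d$, and with $h_k(I)=g_I-g_{I^c}$. Fix $I\in\mathcal J$.

For $j\le d$, choose $I'\in\mathcal J$ with $h_j(I')\ge0$. By (4), $R_j(X_{I'})\ge\bar s_j-kB/2$. Then (L1) gives $R_j(X_I)\ge\sigma_j$.

Next choose $I'\in\mathcal J$ with $h_k(I')\ge0$. By (5), $g_{I'}\ge\bar u-\frac32k\ell$, and hence $g_I\ge v$. Since event 3 does not occur,

$$
M_\sigma(\operatorname{Ans}(X_I))\ge e^v/T^2=e^{\bar u-\eta}.
$$

Thus $X_I\in\mathcal K^*$. The nonpositive values of the $h_j$ give $X_{I^c}\in\mathcal K^*$ in the same way.

**(c) Counting.** Sum over blocks. At least half the mass of $\mathcal K(\tau)\times\mathcal K(\tau')$ is sent into $\mathcal K^*\times\mathcal K^*$ by some splice. Each splice is a bijection that changes mass by a factor of at most $e^{kB}$. Therefore

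$$
\tfrac12P(\tau)P(\tau')\le|\mathcal I|\,e^{kB}\,p(\mathcal K^*)^2 .
$$

The lemma follows from $2|\mathcal I|e^{kB}\le e^{2\eta}$ and $\mathcal K^*\subseteq\mathcal K(\frac12(\tau+\tau')-\eta)$. ∎

**Lemma 3 (convex combinations).** For $\xi,\xi'\in\mathcal E$ and $t\in[0,1]$,

$$
t\xi+(1-t)\xi'-2\eta\in\mathcal E. \tag{6}
$$

With $\Delta_0=2(k+1)\eta\le30k^2\ell$, the least concave majorant $\bar\Sigma$ of $\Sigma$ is nonincreasing, nonpositive, and satisfies

$$
\bar\Sigma(\tau)\le\Sigma(\tau-\Delta_0)+\Delta_0. \tag{7}
$$

*Proof.* We prove (6) for dyadic $t$ by induction on the denominator. The cases $t=0,1$ are immediate, and by symmetry we may take $t\le1/2$. By induction, $2t\xi+(1-2t)\xi'-2\eta\in\mathcal E$. Applying Lemma 2 to this point and $\xi'$ gives (6). Closedness extends it to all $t$.

By Carathéodory's theorem, each point of $\operatorname{conv}\mathcal E$ is a combination of $k+2$ points of $\mathcal E$. Using (6) $k+1$ times gives $\operatorname{conv}\mathcal E-\Delta_0\subseteq\mathcal E$. The remaining claims follow from $\bar\Sigma(\tau)=\sup\{t:(\tau,t)\in\operatorname{conv}\mathcal E\}$. ∎

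## Appendix B. Proof of the rank bound

By (L1), $\log p$ and each score have range at most $HB$. Since $|\mathcal Y|\le e^{HB}$, every response has $p(y)\ge e^{-2HB}$.

Divide $\mathbb R^d$ into *cells* $s+[0,B)^d$ with corners $s\in B\mathbb Z^d$. The scores occupy at most $J=(H+1)^d$ cells, and $\log J\le d\ell$.

Write $\theta=(\gamma\lambda,\gamma-1)$. This maps the parameter set bijectively onto $[0,\infty)^k$.

**(a) The nested sum as a Legendre transform.** We claim that

$$
\log Z_{\lambda,\gamma}\le\sup_{\tau'}\{\theta\cdot\tau'+\Sigma(\tau')\}+2k\ell+k\ell|\theta|. \tag{8}
$$

For each answer $a$, choose an occupied corner $s$ that maximizes $e^{\lambda\cdot s}M_s(a)$, and put $u=\lfloor\log M_s(a)\rfloor$. Then

$$
\mu_\lambda(a)\le Je^{B|\lambda|}e^{\lambda\cdot s}M_s(a).
$$

At most $3HBJ$ pairs $(s,u)$ occur. Among the answers sharing one pair,

$$
\sum_aM_s(a)^\gamma\le e^{(\gamma-1)(u+1)}P(s,u).
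$$

Consequently,

$$
Z_{\lambda,\gamma}\le3HB\,J^{\gamma+1}e^{B\gamma|\lambda|+\gamma-1}\sup_{\tau'}e^{\theta\cdot\tau'}P(\tau').
$$

Since $\log(3HB)\le2\ell$, this proves (8).

**(b) Choosing the exponents.** Let $y\in\mathcal K(\tau)$ with $\tau=(s,u)$, and put $m=k\ell+k+1$. The concave function $\bar\Sigma$ is finite near $\tau-m$, so it has a supergradient $-\theta$ there. Monotonicity gives $\theta\ge0$. The supremum in (8) is then at most $\bar\Sigma(\tau-m)+\theta\cdot\tau-m|\theta|$. By (7),

$$
\log Z_{\lambda,\gamma}\le\theta\cdot\tau+\Sigma(\tau-m-\Delta_0)+\Delta_0+2k\ell-(k+1)|\theta|.
$$

We have $R(y)\ge s$ and $\mu_\lambda(\operatorname{Ans}(y))\ge e^{\lambda\cdot s+u}$. The numerator of $\pi_{\lambda,\gamma}(y)$ is therefore at least $p(y)e^{\theta\cdot\tau}$. Since $m+\Delta_0\le\Delta$,

$$
\pi_{\lambda,\gamma}(y)\ge\frac{p(y)}{P(\tau-\Delta)}\exp\{(k+1)|\theta|-\Delta_0-2k\ell\}. \tag{9}
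$$

**(c) Averaging over exponents.** With expectations under $\pi_{\lambda,\gamma}$ and $a=\operatorname{Ans}(y)$,

$$
\partial_{\lambda_j}\log\pi_{\lambda,\gamma}(y)=R_j(y)-\mathbb ER_j+(\gamma-1)\big(\mathbb E[R_j\mid a]-\mathbb ER_j\big),
$$
$$
\partial_\gamma\log\pi_{\lambda,\gamma}(y)=\log\mu_\lambda(a)-\mathbb E\log\mu_\lambda(\operatorname{Ans}).
$$

Their absolute values are at most $\gamma HB$ and $(2+|\lambda|)HB$.

Consider the cube $(\lambda,\gamma)+[0,\rho]^k$ with $\rho=1/(kHB(3+|\theta|))$. On this cube, the log-probability of $y$ changes by at most one, and the mixing density is at least $e^{-|\theta|-1}$. The volume of the cube is at least $(3kHB)^{-k}e^{-k|\theta|}$. Hence

$$
\bar\pi(y)\ge\pi_{\lambda,\gamma}(y)\,e^{-2-(k+1)|\theta|}(3kHB)^{-k}.
$$

Substituting (9) cancels the dependence on $\theta$. Finally,

$$
\Delta_0+2k\ell+2+k\log(3kHB)\le\Delta,
$$

which proves Proposition 1. ∎

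## Appendix C. From the rank bound to decoders

Fix a decoder $\pi$ and a response $y$ with $\pi(y)>0$. Let $a$ be its answer and $s$ the corner of its cell. Put

$$
u=\log M_s(a),\qquad \tau=(s,u),\qquad \iota(y)=-\log\pi(\text{cell of }y\mid a).
$$

Then $y\in\mathcal K(\tau)$. Summing over cells within each answer gives

$$
\mathbb E_\pi e^{\iota}\le J\le e^\Delta. \tag{10}
$$

### C.1 Proof of Theorem 1

Put $v=\log\pi(a)$ and $f_*=f(s+B,v)$. Monotonicity of $f$ on the cell of $y$ gives

$$
\pi(y)\le p(y)e^{f_*},\qquad v-\iota(y)\le u+f_*. \tag{11}
$$

**(a) Comparable answers keep comparable mass.** Let $b$ be an answer that meets $\mathcal K(\tau-\Delta)$, and put $t=(v-\log\pi(b))_+$. By (3) and $B\le\Delta$, every $z\in\mathcal K(\tau-\Delta)$ with answer $b$ satisfies

$$
\log\frac{\pi(z)}{p(z)}\ge f_*-2L\Delta-(1-1/\Gamma)t. \tag{12}
$$

These responses have base mass at least $e^{u-\Delta}$. Summing over them and using (11),

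$$
\log\pi(b)\ge v-\iota(y)-(1+2L)\Delta-(1-1/\Gamma)t .
$$

It follows that $t\le\Gamma\big(\iota(y)+(1+2L)\Delta\big)$.

**(b) A pointwise bound.** Insert this bound in (12) and sum over $\mathcal K(\tau-\Delta)$, whose $\pi$-mass is at most one:

$$
f_*+\log P(\tau-\Delta)\le2L\Delta+(\Gamma-1)\big(\iota(y)+(1+2L)\Delta\big).
$$

Proposition 1 and (11) now give

$$
\log\frac{\pi(y)}{\bar\pi(y)}\le\Gamma(1+2L)\Delta+(\Gamma-1)\iota(y). \tag{13}
$$

**(c) Divergence and coverage.** By (10) and Jensen's inequality, $\mathbb E_\pi\iota\le\Delta$. Averaging (13) proves the divergence bound. Hölder's inequality, (10) and (13) give

$$
\pi(G)^\Gamma\le\mathbb E_\pi\big[\mathbf 1_Ge^{-(\Gamma-1)\iota}\big]\,\big(\mathbb E_\pi e^\iota\big)^{\Gamma-1}\le e^\Lambda\,\bar\pi(G).\qquad∎
$$

### C.2 Proof of the corollaries

**Corollary 1.** Let $\mathbb Q$ be the joint law of the parameter and the response under the mixture. Define $\mathbb P(d\vartheta,y)=\pi(y)\,\mathbb Q(d\vartheta\mid y)$ and $\pi^\vartheta=\mathbb P(\cdot\mid\vartheta)$. The chain rule, applied in both orders, gives

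$$
\mathbb E\,\mathrm{KL}(\pi^\vartheta\|\pi_\vartheta)\le\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm{KL}(\pi\|\bar\pi)\le\Lambda .
$$

The chain rule over steps gives the next-step statement. For independent questions, $\pi_\vartheta$ is the product of the individual two-stage targets. Divergence from a product dominates the sum of the marginal divergences. Pinsker's and Jensen's inequalities finish the proof. ∎

**Corollary 2.** For $y$ in stratum $\mathcal Y_c$, repeat steps (a) and (b) of C.1 with base law $p(\cdot\mid\mathcal Y_c)$ and function $f+\log p(\mathcal Y_c)$. Let the "cell" of $y$ also record $c$. The lower bounds on $\pi(b)$ and on total mass use only responses in $\mathcal Y_c$, so (13) holds for that stratum's mixture. Averaging the $K$ mixtures adds $\log K$ to (13), and (10) becomes $\mathbb E_\pi e^\iota\le KJ$. Step (c) gives the result. ∎

### C.3 Proof of Theorem 2

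**(a)** Put $t=2\Delta+\log(1/\varepsilon)$. By (10), the responses with $e^{\iota(y)}>e^\Delta/\varepsilon$ have $\pi$-mass at most $\varepsilon$. For any other $y$ with $\pi(y)>0$,

$$
S(a)\le e^{\iota(y)}\phi(s+B)e^u\le e^{t+u-\Delta}\phi(s+B).
$$

Every $z\in\mathcal K(\tau-\Delta)$ has $\phi(R(z)+t)\ge\phi(s+B)\ge\phi(R(y))$. The shifted vote total of its answer is at least $e^{u-\Delta}\phi(s+B)\ge e^{-t}S(a)$. Therefore

$$
\mathcal Z(t)\ge P(\tau-\Delta)\,\phi(R(y))\,\psi(S(a))=P(\tau-\Delta)\,\mathcal Z(0)\,\frac{\pi(y)}{p(y)} .
$$

Apply Proposition 1 and sum over these $y\in G$.

**(b)** Now let $\tau$ be the threshold of the filter. Apply (6) to the points of the graph of $\Sigma$ above $\tau+h$ and $\tau-\Delta$, with weight $t=2\Delta/(h+\Delta)\le1$ on the first. Their thresholds combine to $\tau+\Delta$. Since $2\eta\le\Delta$, $\Sigma\le0$ and $\Sigma(\tau+h)\ge-2HB$,

$$
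\Sigma(\tau)\ge\Sigma(\tau-\Delta)-4\Delta HB/h-\Delta .
$$

On $\mathcal K(\tau)$ we have $\pi(y)=p(y)/P(\tau)$, so Proposition 1 gives the claim. ∎

## Appendix D. Proof of the exact characterization

The target (1) factorizes and satisfies (A3). It satisfies (A2) because

$$
\pi(y)/p(y)\propto p(y)^{\alpha-1}\pi(\operatorname{Ans}(y))^{1-1/\gamma}.
$$

For the converse, let $Q_1$ be the question in (A3). Let $Q_2$ have two responses with unequal probabilities and the same answer. Given any $Q$, work on $\widetilde Q=Q_1\otimes Q_2\otimes Q$, and put

$$
U(y)=\log p(y),\qquad V(y)=\log\pi(\operatorname{Ans}(y)),\qquad W(y)=\log\frac{\pi(y)}{p(y)} .
$$

**(a) Linearity.** We claim that every real vector $c$ indexed by responses, with $\sum_yc_y=0$, satisfies

$$
c\cdot U\ge0\ \text{ and }\ c\cdot V\ge0\quad\Longrightarrow\quad c\cdot W\ge0. \tag{14}
$$

If $c$ is a nonzero integer vector, its positive and negative parts list two responses of a common power of $\widetilde Q$. By (A1), all three functions are additive there, so (14) is (A2). Scaling covers rational $c$.

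Varying the $Q_1$ coordinate gives a vector $c^0$ for which both hypotheses are strict. For real $c$ satisfying the hypotheses and $\varepsilon>0$, they are therefore strict at $c+\varepsilon c^0$. Rational approximation, followed by $\varepsilon\to0$, proves (14).

Farkas' lemma now gives $W=\lambda U+\kappa V+\text{const}$ with $\lambda,\kappa\ge0$.

**(b) Identifying the exponents.** Varying only the $Q_2$ coordinate determines $\lambda$ from $\pi^{Q_2}$. Varying only the $Q_1$ coordinate gives

$$
(1-\kappa)\log\frac{\pi^{Q_1}(y)}{\pi^{Q_1}(z)}=(1+\lambda)\log\frac{p(y)}{p(z)} .
$$

Both logarithms are positive. Thus $\kappa<1$, and neither coefficient depends on $Q$.

Put $\alpha=1+\lambda$ and $\gamma=1/(1-\kappa)$. On $Q$ we have $\pi(y)\propto p(y)^\alpha\pi(\operatorname{Ans}(y))^\kappa$. Summing within an answer gives

$$
\pi(a)\propto\Big(\sum_{y:\operatorname{Ans}(y)=a}p(y)^\alpha\Big)^\gamma .
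$$

Since $\gamma\kappa=\gamma-1$, substituting this back gives (1). ∎

## Appendix E. Proof of sharpness

**(a)** Take $H$ independent copies of the example of Zhang et al. (2026). Its three answers have response probabilities $(3,3,3)/22$, $(4,4)/22$ and $5/22$. Under (1), the $H$ answers are independent with law

$$
q_{\alpha,\gamma}\propto\big(3^\gamma3^{\alpha\gamma},\ 2^\gamma4^{\alpha\gamma},\ 5^{\alpha\gamma}\big).
$$

The two log-odds against the third answer are linear in $(\gamma,\alpha\gamma)$, with determinant $\log3\log\frac45-\log2\log\frac35\neq0$. Hence $q_\vartheta\to q_{\vartheta_0}$ forces $\vartheta\to\vartheta_0$, and

$$
2\delta:=\inf_{\vartheta\in\Theta}\|q_\vartheta-q_{\vartheta_0}\|_\infty>0 .
$$

Let $G_H$ consist of the answer lists whose empirical law is within $\delta$ of $q_{\vartheta_0}$. The law of large numbers and Hoeffding's inequality give the claim with $c=2\delta^2$.

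**(b)** Let $\mathcal Y=\{0,1\}^{5m}$ with a constant answer map. Let $G$ be the $2^{2m}$ strings that begin with $3m$ zeros. Put $h=m$ on $G$, $h=2m$ on the all-ones string, and $h=0$ elsewhere. For $p\propto2^h$, locality holds with $B=4m\log2$.

The decoder $\pi\propto p\,2^{3\min(h,m)}$ is $(3,1)$-soft. It gives $G$ unnormalized weight $2^{6m}$, and the complement at most $2^{5m+1}$. Hence $\pi(G)\ge1/2$. For every real $\alpha$, the arithmetic–geometric mean inequality gives

$$
\frac{\sum_{y\in G}p(y)^\alpha}{\sum_yp(y)^\alpha}\le\frac{2^{2m+\alpha m}}{2^{5m-1}+2^{2\alpha m}}\le2^{-m/2}=e^{-B/8}. \tag{15}
$$

**(c)** Let the steps be independent bits with mean $2/3$, with a constant answer map and $H$ divisible by four. Let $N$ count the ones. The decoder $\pi\propto p\,2^{-(3H/4-N)_+}$ is $(1,1)$-soft.

Under $\pi$, the probabilities of successive values of $N$ have ratio at most $2/3$ moving up from $3H/4$, and at most $3/4$ moving down. Hence $\pi(N=3H/4)\ge1/6$. Under every target (1), $N$ is binomial, and this event has probability $O(H^{-1/2})$ uniformly in the success parameter.

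**(d)** Let $p$ be uniform on $\{0,1\}^H$, with $\operatorname{Ans}(y)=y$. Every target (1) is uniform. Every full-support law, however concentrated, solves (2) with $f(s,v)=v+H\log2$.

For filters, use the sets in (b) with $p\propto2^{h/m}$, so that $B=4\log2$. The filter that keeps $\{h\ge m\}$ gives $G$ probability at least $1/2$. By (15), every target (1) gives it at most $2^{-H/10}$. ∎
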